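\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gV}{\nabla V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Area}{\operatorname{Area}}

\title{Noncomputable lower bounds for input to state stability\\
of gradient systems on open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The gradient flow and the steepest descent iteration of a proper loss function
on an open set $\X\subseteq\R^n$ are input to state stable with respect to
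errors in the gradient. This note asks how good the estimates can be made when
$\X$ is prescribed but the loss may be chosen freely. We consider bounded sets
with smooth boundary, given by one polynomial inequality with integer
coefficients. Initial states range over the smallest sublevel set that contains
all points of $\X$ at distance at least one from the boundary. For $n\ge6$ we
construct such sets, diffeomorphic to $\R^n$, on which \emph{every} proper loss
function performs badly: the worst-case number of steepest descent steps, and
the normalized sensitivity to constant errors, exceed any given computable
function of the bit length of the polynomial. No bound on the derivatives of the
loss is assumed. Each example is the set of stabilizing values of $n$ gains in a
structured linear feedback. For $n\le4$, computable bounds do exist. For $n=5$
we obtain a nonelementary lower bound, which becomes noncomputable if one uses a
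recent preprint on contractibility of $2$-complexes.
\end{abstract}

\section{Introduction}

Consider the problem of steering a vector of parameters to a desired value, say
the origin, by descending a loss function $V$, without ever leaving an open set
$\X\subseteq\R^n$. In feedback learning, $\X$ is a set of stabilizing gains. It
is dictated by the plant and by the structure of the controller. The loss is at
least partly a matter of design, since one may change weights, add regularizers
or barriers, or start over with a different criterion.

Sontag~\cite{sontag22} showed that if $V$ is a \emph{proper loss function},
meaning that $V-V(0)$ and $|\gV|$ are positive away from the origin and blow up
at the boundary of $\X$ and at infinity, then the perturbed gradient flow
\begin{equation}\label{eq:flow}
\dot x \;=\; -\gV(x)^T+u
\end{equation}
is input to state stable (ISS). He proved the same for perturbed steepest descent,
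\begin{equation}\label{eq:sd}
x^+ \;=\; x-\lambda\,[\gV(x)^T+u]\,,
\end{equation}
where $\lambda$ is found by an exact line search. He also observed that $\X$
must then be diffeomorphic to $\R^n$, through a map that is not known in advance,
and he pointed out that applications call for good estimates of the functions
that appear in the ISS property.

In this note we study how far those theorems can be made quantitative. A
particular loss can of course be badly conditioned. We ask for the performance
of the \emph{best} proper loss function on a given set $\X=\{p>0\}$, in terms of
the number $\ell$ of bits in the polynomial $p$. Performance is measured by two
numbers. The first is the worst-case number $T$ of error-free steps~\eqref{eq:sd}
needed to settle in the unit ball. The second is the reciprocal $G$ of the
smallest constant error that holds the state at distance at least one from the
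origin. Initial states range over the smallest sublevel set that contains all
points of $\X$ at distance at least one from the boundary, and $V$ is scaled to
have range $[0,1]$ on that set.

For $n\ge6$, and for any computable function $\varphi$, we find sets
diffeomorphic to $\R^n$ on which proper loss functions exist, but all of them
have $T\ge\varphi(\ell)$ and $G\ge\varphi(\ell)$ (Theorem~\ref{thm:lower}).
These sets are the stabilizing sets of linear systems under structured feedback
with $n$ adjustable gains. For $n\le4$ there is a computable upper bound
(Theorem~\ref{thm:upper}). For $n=5$ we give explicit examples on which $T$ and
$G$ outgrow every tower of exponentials of fixed height. If one also uses the
recent preprint~\cite{tworelator}, then a computable bound exists exactly when
$n\le4$.

The examples are not long mazes. On the same sets there are functions with a
single local minimum whose sublevel sets can all be crossed by paths of
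computably bounded length (Proposition~\ref{prop:saddles}). Those functions are
allowed to have saddle points, which ISS forbids.

The idea of turning Novikov's undecidability theorem into geometric lower bounds
is due to Nabutovsky~\cite{nabutovsky}. The difficulty here is that nothing is
assumed about the complexity of $V$. Its level sets may be arbitrarily curved and
arbitrarily thin. Moreover, the line search is discontinuous in the state, so a
rapidly convergent iteration does not by itself provide a contraction of $\X$.
Our main tool, Theorem~\ref{thm:main}, deals with both points. It shows that if
each state has \emph{some} short path to the origin on which its cost is never
exceeded, with no coherence required among the paths, then there is a proof of
bounded length that the polyhedron underlying $\X$ is simply connected.

\section{Performance of loss functions on open subsets}

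\subsection{Loss functions and domains}

We use the terminology of~\cite{sontag22}, with the equilibrium placed at $0$.
A \emph{size function} on an open set $\X\ni0$ is a continuous function that
vanishes at $0$, is positive elsewhere, and has compact sublevel sets. A
continuously differentiable $V:\X\to\R$ with locally Lipschitz gradient is a
\emph{proper loss function} if $V-V(0)$ and $|\gV|$ are size functions. We write
\[
S_r:=\{x\in\X\mid V(x)\le r\},\qquad \B:=\{x\mid |x|\le1\}.
\]
In~\eqref{eq:sd}, $\lambda$ is the smallest minimizer of $V(x^+)$ among those
$\lambda\ge0$ for which the segment $[x,x^+]$ lies in $S_{V(x)}$. If $L>0$ is a
Lipschitz constant for $\gV$ on $S_{V(x)}$, then by~\cite[Section 5]{sontag22},
\begin{equation}\label{eq:decrease}
|u|\le\tfrac12|\gV(x)|\quad\Rightarrow\quad
V(x^+)\le V(x)-\frac{|\gV(x)|^2}{18L}\,.
\end{equation}

\begin{lemma}\label{lem:exist}
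An open set $\X\ni0$ admits a proper loss function if and only if it is
diffeomorphic to $\R^n$. Given a diffeomorphism $H:\X\to\R^n$ with $H(0)=0$, one
may take $V=\rho(|H|^2)$, where $\rho$ is smooth and increasing and $\rho(t)=t$
on $[0,4]$.
\end{lemma}

\begin{proof}
Necessity follows, as in~\cite{sontag22}, from Wilson's theorem that a domain of
attraction is diffeomorphic to $\R^n$~\cite[Theorem 2.2]{wilson}, applied to a
smooth vector field along which $V$ decreases. Conversely, let $m(t)$ be the
minimum of $|\nabla|H|^2|$ on $\{|H|^2=t\}$. It is continuous and positive for
$t>0$. It suffices to pick $\rho$ with $\rho'\ge1$ everywhere and
$\rho'(t)m(t)\ge t$ for $t\ge5$.
\end{proof}

\begin{definition}
An \emph{algebraic domain} is a set $\X=\{x\in\R^n\mid p(x)>0\}$ that contains
$\{|x|<2\}$, where $p$ is a polynomial with integer coefficients, $\{p\ge0\}$ is
compact, and $\nabla p\ne0$ on $\{p=0\}$. Its \emph{complexity} is the number of
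bits in the list of coefficients of $p$. Its \emph{core} is the compact set
\[
C:=\{x\in\X\mid\dist(x,\partial\X)\ge1\}.
\]
A \emph{normalized loss} on $\X$ is a proper loss function with $V(0)=0$ and
$\max_C V=1$.
\end{definition}

Any proper loss function can be normalized by an affine change of its values.
This does not affect the error-free steepest descent iterates.

\subsection{Settling time and gain}

\begin{definition}
Let $V$ be a normalized loss. Its \emph{settling time} $T(V)$ is the least
integer $T\ge0$ such that every solution of~\eqref{eq:sd} with $u=0$ and
$x^0\in S_1$ lies in $\B$ from step $T$ on. Its \emph{gain} is
\[
G(V):=\max\{1/|\gV(x)|\;\mid\;x\in S_1,\ |x|\ge1\}.
\]
\end{definition}

Both numbers are finite, by compactness and~\eqref{eq:decrease}.

\begin{remark}\label{rem:iss}
These numbers limit every possible ISS estimate. Theorems 2 and 4
of~\cite{sontag22}, with the size function $\max\{|x|,V(x)\}$, provide for each
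of~\eqref{eq:flow} and~\eqref{eq:sd} functions $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K_\infty$ such that
\[
|x(t)|\;\le\;\beta(V(x^0),t)+\gamma(\|u\|_\infty)\,,
\]
where $\|u\|_\infty$ is the supremum norm. For~\eqref{eq:sd}, any such $\beta$
satisfies $\beta(1,t)>1$ for all integers $0\le t<T(V)$. For both systems, any
such $\gamma$ satisfies $\gamma(1/G(V))\ge1$. Indeed, a point $x$ at which $G(V)$
is attained is an equilibrium of~\eqref{eq:flow} for the constant input
$\gV(x)^T$, and of~\eqref{eq:sd} for the constant input $-\gV(x)^T$.
\end{remark}

\subsection{Descent paths}

The \emph{outer length} of a continuous path in $\R^n$ is the total length of its
part outside $\B$.

\begin{remark}\label{rem:pieces}
A path of outer length at most $R$, where $R$ is a positive integer, can be cut
into $R$ consecutive pieces of outer length at most $1$. Each piece has diameter
at most $3$. To see this, split the subarc between two of its points at its first
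and last visits to $\B$, if there are any.
\end{remark}

\begin{definition}
A \emph{descent path} for $x$ is a continuous path from $x$ to $0$ in $S_{V(x)}$.
The \emph{descent radius} $D(V)$ of a normalized loss is the supremum, over
$x\in S_1$, of the infimum of the outer lengths of descent paths for $x$.
\end{definition}

\begin{lemma}\label{lem:DTG}
For every normalized loss, $D(V)\le T(V)\diam\X$ and $D(V)\le G(V)$.
\end{lemma}

\begin{proof}
Pick $x^0\in S_1$. The error-free iterates converge to $0$, so the polygon through
them, completed by its limit, is a descent path. Since $\B$ is convex, only its
first $T(V)$ segments can leave $\B$. This gives the first inequality. The
solution of~\eqref{eq:flow} with $u=0$ also traces a descent path, whose outer
length is
\[
\int_{\{t\,\mid\,|x(t)|>1\}}|\gV(x(t))|\,dt\;\le\;
G(V)\int_0^\infty|\gV(x(t))|^2\,dt\;=\;G(V)V(x^0)\;\le\;G(V)\,.\qedhere
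\]
\end{proof}

\section{Descent paths and the fundamental group}

\subsection{Adapted neighborhoods}

By a \emph{complex} we mean a finite connected simplicial complex $P$ with
$\nu\ge2$ vertices. When we write $P\subset\R^n$, the embedding is linear on
simplices. The \emph{area} of a closed edge path is the least number of
conjugates of boundaries of oriented triangles whose product equals that path in
the fundamental group of the $1$-skeleton. It is infinite if there is no such
product. Let $\Area(P)$ be the largest area of a simple cycle of edges (zero if
there are none). Then $P$ is simply connected if and only if $\Area(P)<\infty$.

For a given integer $A$, one can decide whether $\Area(P)\le A$. By van Kampen's
lemma, this amounts to inspecting the finitely many planar diagrams with at most
$A$ triangles and boundary length at most $\nu$.

\begin{definition}
An algebraic domain $\X$ is \emph{adapted} to a complex $P\subset\R^n$ if $P$ lies
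in its core and there are open sets $U_a\subseteq\X$, one for each vertex $a$,
such that:
\begin{itemize}
\item[{\bf[U1]}] if $U_a\cap U_b\cap U_c\ne\emptyset$, then $\{a,b,c\}$ spans a
simplex of $P$ (repetitions are allowed);
\item[{\bf[U2]}] for each $x\in\X$, some $U_a$ contains every point of $\X$ at
distance at most $3$ from $x$;
\item[{\bf[U3]}] $U_a$ contains the closed half adjacent to $a$ of each edge at $a$.
\end{itemize}
\end{definition}

In the rest of this section, $\X$ is adapted to $P$, $R$ is a positive integer,
and
\[
\Phi(\nu,R):=\nu\cdot3^{\,\nu^{R+4}}.
\]

\subsection{A truncated covering space}

We build a finite piece of a would-be universal cover of $\X$. Constructions of
this kind are familiar from coset enumeration and from the double exponential
theorem of Cohen and Gersten~\cite{cohen,gersten}.

Fix a vertex $o$ with $0\in U_o$. A \emph{walk} is a finite sequence $w$ of
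vertices that starts at $o$, in which consecutive vertices are equal or adjacent.
We write $|w|$ for its number of steps, $e(w)$ for its last vertex, and $wb$ for
the result of appending $b$. Let $\sim$ be the smallest equivalence relation on
walks of at most $R+3$ steps such that, whenever all the sequences shown are
walks of at most $R+3$ steps,
\begin{itemize}
\item[(i)] $w\,e(w)\sim w$;
\item[(ii)] $wbc\sim wc$ if $\{e(w),b,c\}$ spans a simplex;
\item[(iii)] $w\sim w'$ implies $wb\sim w'b$.
\end{itemize}
Equivalent walks have the same last vertex.

Take one copy $U_{e(w)}\times\{w\}$ of $U_{e(w)}$ for each walk with $|w|\le R+1$.
Identify $(x,w)$ with $(x,w')$ when $w\,e(w')\sim w'$. Note that $w\,e(w')$ is a
walk, by [U1]. We check that this is an equivalence relation. Reflexivity is (i).
Let $w,w',w''$ end at $a,b,c$, with $x\in U_a\cap U_b\cap U_c$. If $wb\sim w'$,
then
\[
w'a\sim wba\sim wa\sim w\,,
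\]
which is symmetry. If also $w'c\sim w''$, then $wc\sim wbc\sim w'c\sim w''$, by
[U1] and (ii), which is transitivity.

Let $Y$ be the quotient space and $\pi:Y\to\X$ the projection. We call the image
$Y_w$ of $U_{e(w)}\times\{w\}$ a \emph{sheet}. The condition for identification
does not involve $x$. Thus two sheets are either disjoint or identified over the
whole intersection of their projections. It follows that sheets are open, that
$\pi$ maps $Y_w$ homeomorphically onto $U_{e(w)}$, and that $Y$ is Hausdorff. In
particular, two lifts of a path that agree at one point coincide.

The \emph{depth} of $y\in Y$ is the least $|w|$ such that $y\in Y_w$. Let $y_0$ be
the point over $0$ in the sheet of the walk with no steps. A \emph{section} over
a subset of $\X$ is a continuous map $s$ from that subset to $Y$ with
$\pi(s(x))=x$.

\begin{lemma}\label{lem:lift}
(a) A point $y$ of depth $j\le R$ lies in a sheet $Y_w$, $|w|\le j+1$, whose
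projection contains every point of $\X$ at distance at most $3$ from $\pi(y)$.

(b) A path in $\X$ that starts at $0$ and has outer length at most $R$ has a lift
that starts at $y_0$. This lift ends at depth at most $R$.
\end{lemma}

\begin{proof}
Let $y\in Y_{w'}$ with $|w'|=j$, and let $U_b$ be given by [U2] at $\pi(y)$. By
[U1], $w:=w'b$ is a walk, and $(\pi(y),w')$ is identified with $(\pi(y),w)$. This
proves (a). For (b), cut the path as in Remark~\ref{rem:pieces} and apply (a) at
the start of each piece.
\end{proof}

\begin{lemma}\label{lem:area}
Suppose that there is a section $s$ over $P$ whose values have depth at most $R$.
Then $\Area(P)\le\Phi(\nu,R)$.
\end{lemma}

\begin{proof}
For walks with the same last vertex, let $\Delta(w,w')$ be the area of the closed
path formed by $w$ and the reverse of $w'$. This function satisfies the triangle
inequality, and $\Delta(wb,w'b)=\Delta(w,w')$.

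The relation $\sim$ can be obtained from equality by merging two classes whenever
one of (i)--(iii) is violated. Suppose that $\Delta\le A$ within each class
before a merge, where $A\ge1$. The two walks that cause the merge have
$\Delta\le1$ in cases (i) and (ii), and $\Delta\le A$ in case (iii). So
$\Delta\le3A$ within each class afterwards. There are at most $\nu^{R+4}$ walks,
hence at most that many merges. Therefore
\begin{equation}\label{eq:classes}
w\sim w'\quad\Rightarrow\quad\Delta(w,w')\le3^{\,\nu^{R+4}}.
\end{equation}

For each vertex $a$, pick $w$ with $|w|\le R$ and $s(a)\in Y_w$. Since $a\in U_a$,
the sequence $w_a:=wa$ is a walk, and $s(a)\in Y_{w_a}$. Let $z$ be the midpoint
of an edge $ab$. By [U3] and uniqueness of lifts, $s(z)$ lies both in $Y_{w_a}$
and in $Y_{w_b}$. Thus $w_ab\sim w_b$.

Finally, let $a_0,\dots,a_k=a_0$ be a simple cycle, so that $k\le\nu$. Area is
invariant under conjugation, so the area of the cycle is
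\[
\Delta(w_{a_0}a_1\cdots a_k,\;w_{a_0})\;\le\;
\sum_{i=1}^k\Delta(w_{a_{i-1}}a_i,\;w_{a_i})\;\le\;\Phi(\nu,R)\,,
\]
by~\eqref{eq:classes}.
\end{proof}

\subsection{Short descent paths bound the area}

\begin{theorem}\label{thm:main}
Suppose that $\X$ is adapted to a complex $P$ with $\nu$ vertices, and that $R$ is
a positive integer. If some normalized loss $V$ on $\X$ has $D(V)<R$, then
$\Area(P)\le\Phi(\nu,R)$.
\end{theorem}

\begin{proof}
Call a level $r\in(0,1]$ \emph{good} if there is a section $s$ over $S_r$ with
$s(0)=y_0$.

We first observe that the values of any such section have depth at most $R$.
Indeed, each $x\in S_r$ has a descent path of outer length at most $R$, and this
path lies in $S_r$. Traverse it from $0$ to $x$. Its image under $s$ is a lift
that starts at $y_0$, so it is the lift in Lemma~\ref{lem:lift}(b). Since
$P\subseteq C\subseteq S_1$, Lemma~\ref{lem:area} now reduces the theorem to
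showing that the level $1$ is good.

Pick $r_0\in(0,1)$ with $S_{r_0}\subseteq\B$. This level is good, by
Lemma~\ref{lem:lift}(a) applied to $y_0$. Let $m>0$ be the minimum of $|\gV|$ on
the compact set $\{r_0\le V\le1\}$. We claim that if $r\ge r_0$ is good, with
section $s$, then so is $r':=\min\{r+m,1\}$.

Starting at $x\in S_{r'}$, follow the vector field $-\gV^T/|\gV|^2$ for time
$\max\{V(x)-r,0\}$. The cost decreases at unit rate, and the speed is at most
$1/m$. We obtain an arc $\xi_x$ of length at most $1$ from $x$ to a point
$\theta(x)\in S_r$. The arc depends continuously on $x$, and is constant if
$x\in S_r$. The point $s(\theta(x))$ has depth at most $R$. By
Lemma~\ref{lem:lift}(a), it lies in a sheet $Y_w$ whose projection contains
$\xi_x$. Let $s'(x)$ be the point of $Y_w$ over $x$.

This point is an endpoint of the lift of $\xi_x$ through $s(\theta(x))$, so it
does not depend on the choice of sheet. For $x'\in S_{r'}$ near $x$, the arc
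$\xi_{x'}$ still lies in the open set $\pi(Y_w)$, and $s(\theta(x'))$ still lies
in $Y_w$. The same sheet therefore serves for $x'$, and so $s'$ is continuous.
Since $s'$ extends $s$, the claim follows. After finitely many applications of
the claim, we reach the level $1$.
\end{proof}

We have no control over the number of stages in this proof, which is about $1/m$.
That number does not enter the conclusion, because the descent paths restore the
bound on the depth after every stage.

For a continuous family of paths, no induction is needed. The following companion
statement is a version of the known relation between the width of a
null-homotopy and its area (compare~\cite{cohen,gersten}).

\begin{proposition}\label{prop:flows}
Let $\X$ be adapted to $P$, and let $\dot x=f(x,u)$, with $f$ locally Lipschitz,
be ISS on $\X$ with respect to $0$. If all trajectories with $u=0$ that start in
$P$ have outer length at most $R$, then $\Area(P)\le\Phi(\nu,R)$.
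\end{proposition}

\begin{proof}
These trajectories converge to $0$ uniformly, so they form a continuous family of
paths parametrized by $[0,\infty]$. Lift each of them backward from $y_0$, using
Lemma~\ref{lem:lift}(b), and let $s(x)$ be the resulting point over the initial
state $x$. It has depth at most $R$. Each lifted path passes through a finite
chain of sheets, in which consecutive sheets are identified over the whole
intersection of their projections. Nearby paths lift through the same chain.
Hence $s$ is continuous, and Lemma~\ref{lem:area} applies.
\end{proof}

\section{Application to gradient systems}

A function is \emph{elementary} if it is bounded by a tower of exponentials of
fixed height. We will use the facts that first-order statements over the real
field can be decided, and quantifiers eliminated, in elementary time, and that
compact semialgebraic sets can be triangulated by an algorithm~\cite{bpr}.

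\subsection{From complexes to domains}

\begin{lemma}\label{lem:domain}
Fix $n\ge5$. Given a complex $P\subset\R^n$ with integer vertices and
$\dim P\le\min\{3,n-3\}$, one can compute in elementary time an algebraic domain
$\X(P)$, adapted to a translated and dilated copy of $P$, and an integer
$d(P)\ge\diam\X(P)$. If $P$ is contractible, then $\X(P)$ is diffeomorphic
to $\R^n$.
\end{lemma}

\begin{proof}
Translate $P$ so that $0$ is a vertex. Let $P_a$ be the set of points of $P$ whose
barycentric coordinate at the vertex $a$ is at least $1/4$. These compact sets
cover $P$, and $P_a$ contains the half edges at $a$. If
$P_a\cap P_b\cap P_c\ne\emptyset$, then $\{a,b,c\}$ spans a simplex. Pick a
rational $\delta>0$ so that the open $2\delta$-neighborhoods of the sets $P_a$
still have this last property.

\emph{The polynomial.} Let
\[
g(x):=\prod_\sigma\dist(x,\sigma)^2,
\]
where the product is over all simplices of $P$. This function is semialgebraic
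and proper, has a locally Lipschitz gradient, and vanishes exactly on $P$. It has
finitely many critical values. Pick a rational $\varepsilon>0$ such that
$\nabla g\ne0$ on $\{0<g\le2\varepsilon\}$ and $\dist(x,P)<\delta$ on
$\{g\le2\varepsilon\}$. Pick an integer $r$ such that $|x|<r$ on
$\{g\le2\varepsilon\}$. Pick a rational $\eta\in(0,\varepsilon/4)$ such that
$|\nabla g|>2\eta$ on $\{\varepsilon/2\le g\le2\varepsilon\}$.

Let $q_0$ be a Bernstein polynomial of $g$ on $[-3r,3r]^n$ for which $|q_0-g|$ and
$|\nabla q_0-\nabla g|$ are at most $\eta$ on that cube. Its coefficients are
rational, because $g$ is rational at rational points. Let
\[
q(x):=q_0(x)+\bigl(|x|/(2r)\bigr)^{2j},
\]
with $j$ so large that the added term and the norm of its gradient are at most
$\eta$ for $|x|\le r$, and that $q>\varepsilon$ for $|x|\ge3r$. Then
\begin{equation}\label{eq:q}
q<\varepsilon\ \text{ if }g\le\varepsilon/2,\qquad
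q>\varepsilon\ \text{ if }g\ge2\varepsilon,\qquad
\nabla q\cdot\nabla g>0\ \text{ if }\varepsilon/2\le g\le2\varepsilon.
\end{equation}
Let $\X_0:=\{q<\varepsilon\}$ and $U_a:=\{x\in\X_0\mid\dist(x,P_a)<2\delta\}$.
Properties [U1] and [U3] hold, and [U2] holds with $\delta$ in place of $3$. Pick
an integer $\Lambda$ with $\Lambda\delta\ge3$ and
$\Lambda\dist(P,\{g\ge\varepsilon/2\})\ge2$. Then $\X(P):=\Lambda\X_0$ is an
algebraic domain, defined by a positive integer multiple of
$\varepsilon-q(x/\Lambda)$, and it is adapted to $\Lambda P$. We let
$d(P):=2r\Lambda$.

The constants $\delta,\varepsilon,r,\eta,\Lambda$, and a Lipschitz constant for
$\nabla g$ on the cube, are each subject to a first-order condition in terms of
$P$ and the earlier constants. They can therefore be found in elementary time.
For a function with Lipschitz gradient, Bernstein polynomials of degree $k$
converge in $C^1$ at an explicit rate $O(k^{-1/2})$. So $q_0$, and then $j$, can
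also be found in elementary time.

\emph{The topology.} Let $\Sigma:=\{g=\varepsilon\}$. The flow of
$\nabla g^T/|\nabla g|^2$ identifies $\{0<g\le2\varepsilon\}$ with
$\Sigma\times(0,2\varepsilon]$, the second coordinate being $g$. By~\eqref{eq:q},
each flow line crosses $\{q=\varepsilon\}$ once, transversally. Thus
\[
\X_0=P\cup\{(z,t)\mid z\in\Sigma,\ 0<t<\tau(z)\}
\]
for some continuous $\tau>0$. Hence $\X_0$ is homeomorphic to $\{g<t\}$ for all
small $t>0$. For small $t$, the latter set deformation retracts onto $P$, because
$g$ is a proper nonnegative semialgebraic function (see~\cite{durfee}).

Suppose that $P$ is contractible. Then so is $\X_0$. Since $P$ has codimension at
least $3$, paths and discs in $\X_0$ can be moved off $P$, so $\X_0\setminus P$ is
connected and simply connected. As this set is homeomorphic to
$\Sigma\times(0,1)$, the same is true of $\Sigma$. The compact sets
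$P\cup\{t\le\kappa\tau(z)\}$, $0<\kappa<1$, exhaust $\X_0$, and their complements
are homeomorphic to $\Sigma\times(0,1)$. So $\X_0$ is simply connected at
infinity. By Stallings' theorem~\cite{stallings}, a contractible smooth manifold
of dimension $n\ge5$ that is simply connected at infinity is diffeomorphic
to $\R^n$.
\end{proof}

\begin{definition}
An algebraic domain $\X\subset\R^n$ is \emph{$N$-hard} if
\begin{itemize}
\item[(a)] it is diffeomorphic to $\R^n$, and hence admits proper loss functions;
\item[(b)] every normalized loss $V$ on $\X$ has $T(V)\ge N$ and $G(V)\ge N$; and
\item[(c)] every locally Lipschitz system $\dot x=f(x,u)$ that is ISS on $\X$ with
respect to $0$ has a trajectory with $u=0$ that starts in the core and has outer
length at least $N$.
\end{itemize}
\end{definition}

\begin{corollary}\label{cor:hard}
Let $P$ be a contractible complex as in Lemma~\ref{lem:domain}, and let $N$ be a
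positive integer. If $\Area(P)>\Phi(\nu,N\,d(P))$, then $\X(P)$ is $N$-hard.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, every normalized loss has $D(V)\ge N\,d(P)$. Now apply
Lemma~\ref{lem:DTG} for (b), and Proposition~\ref{prop:flows} for (c).
\end{proof}

\subsection{Complexes that are hard to contract}

The next lemma combines Novikov's construction~\cite{vkf} with a device of
Stallings for embedding a complex up to homotopy type.

\begin{lemma}\label{lem:novikov}
Given a Turing machine $M$, one can compute a complex $P_M\subset\R^6$, with
integer vertices and of dimension at most $3$, that is contractible if $M$ halts
on the blank tape and is not simply connected otherwise.
\end{lemma}

\begin{proof}
By the Novikov--Boone and Adian--Rabin constructions, one can compute a finite
presentation of a group that is trivial if and only if $M$
halts~\cite[Chapter 12]{rotman}. We may assume that the group is perfect: compute
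its abelianization, and if that is nontrivial, use the alternating group $A_5$
instead. From a finite presentation of a perfect group one can compute a finite
presentation of its universal central extension $\Gamma$, which satisfies
$H_1(\Gamma)=H_2(\Gamma)=0$ (see~\cite{vkf} and~\cite[Section 3]{fhk}). The group
$\Gamma$ is trivial if and only if $M$ halts.

It suffices to show that \emph{there exists} a complex in $\R^6$ of dimension at
most $3$, with the integral homology of a point and with fundamental group
$\Gamma$. Such a complex is contractible when $\Gamma$ is trivial. Its vertices
can be made integral by a perturbation and a dilation. It can then be found by
enumeration, since homology is computable and an isomorphism of finitely
presented groups is witnessed by a finite sequence of Tietze transformations.

Let $P_0$ be the presentation complex of $\Gamma$. The group $H_2(P_0)$ is free
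abelian. By Hopf's theorem, all its elements are represented by spheres, since
$H_2(\Gamma)=0$. Attaching $3$-cells along a basis, we obtain a complex $P_1$ of
dimension at most $3$ with the required homology and fundamental group.

Map the vertices of $P_1$ to generic points of $\R^6$ and extend linearly. The map
is injective except for finitely many double points, each of which comes from
interior points of two tetrahedra. For each double point, join its two preimages
by a simple polygonal arc in $P_1$ that avoids the preimages of the other double
points. The image of this arc is a simple closed polygon. Attach cones over these
polygons, one at a time. Choose each apex outside the affine hulls of the sets
$e\cup\sigma$, where $e$ is an edge of the polygon and $\sigma$ is a simplex of the
polyhedron built so far. These hulls have dimension at most $5$. Each cone is
then a disc that meets the earlier polyhedron only in its boundary.

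The resulting polyhedron has the homotopy type of $P_1$. Indeed, it can also be
obtained by attaching a disc to $P_1$ along each arc, using half of the boundary
of the disc, and then collapsing the other halves. The latter are disjoint arcs,
so neither operation changes the homotopy type.
\end{proof}

\subsection{Lower bounds for every loss}

Let $E_0=1$ and $E_{i+1}=2^{E_i}$. We will use the following result of
Lishak~\cite[Theorem 2.3]{lishak}. For $i\ge5$, there is an explicit word $a_i$ of
length less than $100\cdot2^i$ such that
\begin{equation}\label{eq:lishak}
\langle\, x,y,t\mid y^{-1}xyx^{-2},\ t^{-1}xty^{-1},\ a_i\,\rangle
\end{equation}
presents the trivial group, but $x$ is not a product of $E_{i-1}$ or fewer
conjugates of the relators and their inverses. Part (c) of the next theorem, and
no other result in this note, also uses the following statement from the
preprint~\cite{tworelator}:
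\begin{itemize}
\item[{\bf[C2]}] no algorithm decides whether a finite $2$-dimensional simplicial
complex is contractible.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $\varphi$ be any computable function from positive integers to positive
integers.
\begin{itemize}
\item[(a)] Let $n\ge6$. For all sufficiently large $\ell$, there is a
$\varphi(\ell)$-hard algebraic domain in $\R^n$ of complexity at most $\ell$.
\item[(b)] Let $n\ge5$. One can compute algebraic domains $\X_i\subset\R^n$, of
complexity elementary in $i$, such that $\X_i$ is $E_{i-5}$-hard for all large $i$.
\item[(c)] Let $n=5$, and assume {\rm[C2]}. For some $\ell$, there is a
$\varphi(\ell)$-hard algebraic domain in $\R^5$ of complexity $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume that $\varphi$ is nondecreasing. Regard the complexes $P_M$ as
subsets of $\R^n$. There are finitely many two-symbol machines with $k$ states.
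So there is a computable, strictly increasing sequence $\ell_k$ that bounds the
complexity of $\X(P_M)$ for all those machines. Call a $k$-state machine
\emph{easy} if
\[
\Area(P_M)\;\le\;\Phi\bigl(\nu_M,\ \varphi(\ell_{k+1})\,d(P_M)\bigr),
\]
where $\nu_M$ is the number of vertices of $P_M$. This property is decidable.
Every easy machine halts, because its complex is simply connected. Hence the
longest running time of an easy $k$-state machine (zero if there is none) is a
computable function of $k$.

By Rad\'o's theorem~\cite{rado}, the longest running time of a halting $k$-state
machine exceeds any given computable function for all large $k$. Thus, for all
large $k$, some $k$-state machine $M$ halts and is not easy. By
Corollary~\ref{cor:hard}, $\X(P_M)$ is $\varphi(\ell_{k+1})$-hard. It serves for
all $\ell$ with $\ell_k\le\ell<\ell_{k+1}$.

(b) Triangulate the presentation complex of~\eqref{eq:lishak} with $\nu=O(2^i)$
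vertices, so that each generator is a simple cycle, and call the result $P_i$. It
is $2$-dimensional and simply connected and has Euler characteristic $1$, so it
is contractible. Embed it in $\R^5\subseteq\R^n$ by placing its vertices at the
points $(j,j^2,\dots,j^5)$, $0\le j<\nu$, and let $\X_i:=\X(P_i)$.

Remove from each of the three $2$-cells a point interior to a triangle, and
retract what is left onto the wedge of the generators. The boundary of each
triangle is sent to the identity or to a conjugate of a relator or its inverse.
It follows that $\Area(P_i)>E_{i-1}$. For large $i$ we have
$\nu^{E_{i-4}+4}\le E_{i-2}/4$, and therefore $\Phi(\nu,E_{i-4})\le E_{i-1}$. Also,
$E_{i-5}\,d(P_i)\le E_{i-4}$ for large $i$, since $d(P_i)$ is elementary in $i$.
Corollary~\ref{cor:hard} applies.

(c) Suppose that there is no such domain. Given a $2$-dimensional complex $P$,
first check that it has the homology of a point. If it does, embed it in $\R^5$ as
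in (b), and compute $\X(P)$ and its complexity $\ell$. If $P$ is contractible, then
$\Area(P)\le\Phi(\nu,\varphi(\ell)\,d(P))$, by Corollary~\ref{cor:hard}. Conversely,
this inequality implies that $P$ is simply connected, and hence contractible. The
inequality is decidable, which contradicts [C2].
\end{proof}

By Remark~\ref{rem:iss}, on an $N$-hard domain every ISS estimate, for every
normalized loss, has $\gamma(1/N)\ge1$. For steepest descent, it also has
$\beta(1,N-1)>1$.

\begin{remark}
The proofs use only that $V$ is a size function with locally Lipschitz gradient
and with no critical point other than $0$. The lower bounds thus extend to the
weaker gradient dominance conditions of~\cite{cjs,cjsb}. In addition, since it is
$D(V)$ that is bounded below, the bound on the number of steps holds for every
method that converges to $0$ along segments on which the initial cost is not
exceeded, however its directions and step sizes are chosen.
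\end{remark}

\subsection{An example: sets of stabilizing gains}

All of our domains occur in feedback design. Consider the plant $\dot z=Az+v$
under the structured feedback $v=-(k_1K_1+\dots+k_nK_n)z$, in which the matrices
$K_i$ are fixed and $k\in\R^n$ is to be learned. The dimension of $z$ is allowed to
grow.

\begin{proposition}\label{prop:gains}
Given an algebraic domain $\X\subset\R^n$, one can compute rational square
matrices $A,K_1,\dots,K_n$ such that
\[
\X=\{k\in\R^n\mid A-k_1K_1-\dots-k_nK_n\text{ is Hurwitz}\}.
\]
\end{proposition}

\begin{proof}
We use a standard type of determinantal representation. Let $\X=\{p>0\}$, where
$p$ has degree $d$. Pick an integer $c\ge\max p$ and write
$h:=1-p/c=\sum_\mu h_\mu\mu$ as a sum over monomials. Then $h\ge0$ on $\R^n$, and
$\X=\{h<1\}$.

Introduce a coordinate $z_{j,\mu}$ for each $j=0,\dots,d$ and each monomial $\mu$ of
degree at most $j$. Let $k_0:=1$. For each such pair with $j\ge1$, fix a
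factorization $\mu=k_i\mu'$ with $0\le i\le n$ and $\deg\mu'\le j-1$. Define a
matrix $F(k)$, affine in $k$, by
\[
(F(k)z)_{j,\mu}=k_i\,z_{j-1,\mu'}\quad(j\ge1),\qquad
(F(k)z)_{0,1}=\sum_\mu h_\mu z_{d,\mu}\,.
\]
For $\lambda\ne0$, the equations with $j\ge1$ in $F(k)z=\lambda z$ say that
$z_{j,\mu}=\lambda^{-j}\mu(k)z_{0,1}$. The remaining one then reads
$(\lambda^{d+1}-h(k))z_{0,1}=0$. So the largest real part of an eigenvalue of
$F(k)$ is $h(k)^{1/(d+1)}$, and $F(k)-I$ is Hurwitz exactly when $k\in\X$. Take
$A=F(0)-I$ and $K_i=-\partial F/\partial k_i$.
\end{proof}

\section{Upper bounds}

\subsection{Dimension at most four}

\begin{theorem}\label{thm:upper}
Let $n\le4$. There is a computable function $\varphi$ with the following property.
If an algebraic domain in $\R^n$ of complexity at most $\ell$ admits a proper loss
function, then it admits a normalized loss $V$ with $T(V)\le\varphi(\ell)$ and
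$G(V)\le\varphi(\ell)$.
\end{theorem}

\begin{proof}
There are finitely many polynomials of complexity at most $\ell$, and one can
decide which of them define algebraic domains. By Lemma~\ref{lem:exist}, it is
enough to do two things: compute a bound for any given domain that is
diffeomorphic to $\R^n$, and decide which domains have that property.

\emph{Computing a bound.} Search for a polynomial map $\psi:\R^n\to\R^n$ with
rational coefficients and $\psi(0)=0$ that embeds $\{|y|\le2\}$ into $\X$, with
nonsingular Jacobian, and satisfies $C\subset\psi(\{|y|<1\})$. These conditions are
first-order. The search ends, because a suitably rescaled diffeomorphism
$\R^n\to\X$ satisfies them, and so does any map fixing $0$ that is close enough to
it in $C^1$ on $\{|y|\le2\}$.

By the disc theorem~\cite{palais}, two equally oriented smooth embeddings of a
closed $n$-ball in a connected $n$-manifold differ by a diffeomorphism of the
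manifold. So the restriction of $\psi$ to $\{|y|\le2\}$ extends to a diffeomorphism
$\R^n\to\X$. Let $H$ be its inverse, and let $V$ be the normalization of the loss
in Lemma~\ref{lem:exist}. Then $S_1\subset\psi(\{|y|<1\})$. On $\psi(\{|y|\le2\})$
we have $V=|\psi^{-1}|^2/\max_C|\psi^{-1}|^2$, where $\psi^{-1}$ inverts the
restriction, and this function is given by a known first-order formula. We can
therefore compute positive rationals $r_0,m,L$ such that
$S_{r_0}\subset\{|x|<1\}$, $|\gV|\ge m$ on $\{r_0\le V\le1\}$, and $L$ is a
Lipschitz constant for $\gV$ on $S_1$. Then $G(V)\le1/m$, and
$T(V)\le\lceil18L/m^2\rceil$ by~\eqref{eq:decrease}.

\emph{Deciding.} For $n=1$, one checks whether $\X$ is an interval. For
$2\le n\le4$, we claim that $\X$ is diffeomorphic to $\R^n$ if and only if
$\partial\X$ is a sphere. If $\X$ is diffeomorphic to $\R^n$, then a collar of the
boundary shows that $\partial\X$ is connected, and simply connected when $n\ge3$.
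So $\partial\X$ is diffeomorphic to $S^{n-1}$; for $n=4$ this is Perelman's
theorem~\cite{morgantian}. Conversely, the bounded open region enclosed by a
smoothly embedded $S^{n-1}\subset\R^n$ is diffeomorphic to $\R^n$, by the smooth
form of Mazur's theorem~\cite{mazur}. (The smooth Schoenflies problem in dimension
four concerns the closure of this region, which we do not need.) Finally, after
triangulating $\partial\X$, one recognizes spheres by connectedness and Euler
characteristic if $n\le3$, and by the Rubinstein--Thompson
algorithm~\cite{thompson} if $n=4$.
\end{proof}

The first half of the proof is valid for every $n$. In all dimensions, then, the
optimal values of $T$ and $G$ are bounded by a function of $\ell$ that is
computable with an oracle for the halting problem.

\subsection{Allowing saddle points}

In every dimension, descent paths of computable length become available once
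critical points other than local minima are allowed.

\begin{proposition}\label{prop:saddles}
For each $n$ there is a computable function $\varphi$ such that every connected
algebraic domain $\X\subset\R^n$ of complexity at most $\ell$ carries a rational
function $V$ with these properties: $V-V(0)$ is a size function, all critical
points are nondegenerate, $0$ is the only local minimum, and every $x\in\X$ has a
descent path of length at most $\varphi(\ell)$.
\end{proposition}

\begin{proof}
Let $\X=\{p>0\}$. Its closure is a compact connected manifold with boundary. So it
carries a Morse function $W$ that is negative in $\X$, vanishes with nonzero
gradient on $\partial\X$, and has $0$ as its only local
minimum~\cite[Section 8]{milnor}. Then $h:=-p/W$ is smooth and positive on the
closure, and $V=h/p=-1/W$ has the first three properties. They persist if $h$ is
replaced by a $C^2$-close polynomial with rational coefficients that satisfies
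the linear condition $\gV(0)=0$. These properties, and the positivity of $h$, are
first-order, so such a polynomial can be found by search.

Each nonempty $S_r$ is connected, since each of its components contains a local
minimum. It is a component of $\{rp-h\ge0\}$, since $rp-h<0$ on $\partial\X$. Hence
it is the projection of a compact component of the algebraic set
\[
\{(x,y)\in\R^{n+1}\mid y^2=\kappa\,(rp(x)-h(x))\},
\]
where $\kappa>0$ is chosen so that $|y|\le1$ on that component. By~\cite{dk}, the
geodesic diameter of a component of an algebraic set that lies in a ball is at
most the radius of the ball times an explicit function of the degree and the
dimension. This bound does not depend on $r$. Connectedness is decidable, so we
may take the maximum over all connected domains of complexity at most $\ell$.
\end{proof}

\section{Discussion}

We have shown that, in dimension six and higher, the ISS theorems
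of~\cite{sontag22} cannot be supplemented by estimates that are computable from
the domain, even if the loss is chosen for that purpose. In dimension at most four
they can.

Later work on perturbed gradient systems has mostly concerned sufficient
conditions. The papers~\cite{cjs,cjsb} obtain small-disturbance ISS from saturated
gradient dominance estimates, and establish such estimates for the LQR cost. The
papers~\cite{bcr,sontag26} show that smooth gradient dominated functions with a
unique minimizer become quadratic after a global change of coordinates. Our
domains admit such coordinates, so their existence alone gives no computable
control over descent in the original coordinates. Lower bounds for gradient
methods, such as the path length bounds in~\cite{gupta}, usually exhibit one
unfavorable function. The result of~\cite{agv} is closer to ours in form, as it
holds for all self-concordant barriers on certain polytopes, but it concerns path
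following in growing dimension. Undecidability results for stability, such
as~\cite{korda}, concern a given vector field. Here stability is guaranteed, and
the vector field is ours to choose.

On the geometric side, the closest work is Nabutovsky's~\cite{nabutovsky}. It
shows that in high dimensions certain embedded spheres cannot be deformed to round
ones without becoming noncomputably thin relative to their volume. Lishak and
Nabutovsky~\cite{ln} obtain nonelementary bounds of this kind for $2$-knots in
$\R^4$. Results of that type limit the regularity of level sets, and with it the
constants in a sufficient condition such as~\eqref{eq:decrease}. They leave open
whether an exact line search could still be fast. Theorem~\ref{thm:main} rules
this out, and we are not aware of an earlier lower bound on the intrinsic radii of
sublevel sets that holds for all proper loss functions on a given domain.

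The scope of the results should be kept in mind. They are worst-case statements,
and the states responsible for $T(V)$ and $G(V)$ may lie close to $\partial\X$,
although their cost is no larger than the highest cost in the core. The feedback
in Proposition~\ref{prop:gains} is structured, so nothing is implied about
unconstrained LQR. We do not know whether similar examples exist for unstructured
static output feedback. Finally, Proposition~\ref{prop:saddles} suggests that
almost global notions of ISS~\cite{angeli}, which tolerate saddles, may be a
better setting for quantitative results on general open sets.

\end{document}
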